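# Towards Understanding Which Features Data Augmentation Teaches

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentations that remove part of an image make a network learn more diverse features. The multi-view theory of this effect treats two features per class, where "more" can only mean "both". We ask which features are learned when a class has $L$ of them. For a three-layer CNN on multi-view data without Gaussian noise, we prove that gradient descent with an arbitrary distribution of removal masks executes the primal-dual algorithm for weighted hitting set. The masks are the sets to be hit, and the random initialization sets the prices. The algorithm predicts which features are learned and when. Removing $R$ random features teaches exactly $R+1$. A small CutOut window that removes equally many teaches only a constant number on average, however large $L$ is. Feature mixing does not change this selection, but determines how long it lasts, with a sharp exponent. At later times, mixing and the removal of one feature together can teach arbitrarily many features.

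## 1 Introduction

Random cropping and CutOut (DeVries & Taylor, 2017) are standard tools for improving generalization, and the multi-view model of Allen-Zhu & Li (2023) offers an explanation. Each class has two semantic features, of which vanilla supervised learning (SL) acquires only the one favored by the initialization. Li, Pan, Toh & Zhou (2025) describe augmentations through two effects, *partial semantic feature removal* and *feature mixing*. In their analysis, occasionally removing one feature makes the network learn both, and mixing increases the scale of what is learned.

Li et al. remark that their approach extends to more features. With many features, however, a question arises that two features hide. A mask can remove few features or many, and they can be adjacent or scattered. *Which features does a given removal teach?*

The answer is a classical combinatorial algorithm. Every mask that leaves no learned feature visible sends gradient to the features it does leave visible. A feature is learned once its accumulated gradient reaches a price fixed at initialization, and the masks containing it then fall silent. Our main contributions are as follows:

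- We prove that gradient descent (GD) follows the primal-dual algorithm for weighted hitting set, for every number of features and every mask distribution.
- We count the features taught by random removal, CutOut and cropping. The shape of the masks matters: at equal removed area, the count can be bounded or linear in $L$.
- We determine how long the selection persists, and show that mixing amplifies removal after that time.

## 2 Related Work

**Data Augmentation.** Shen et al. (2022) and Zou et al. (2023) show that geometric transformations and Mixup help to learn rare features. Oh & Yun (2024) prove such results for CutOut and CutMix. Their classes have many features, but each sample has a single feature patch, and CutOut helps by masking noise. Closest to our work are Li et al. (2025) and Chidambaram et al. (2023), where two redundant features occur together and an augmentation teaches both. These works do not identify the subset selected from many redundant features. Like Chidambaram et al., we omit Gaussian noise and test a feature by deleting the others.

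**Feature Learning Analysis.** We use the network of Allen-Zhu & Li (2023), whose "lottery winner" is the first feature our algorithm selects. The idea that a dormant coordinate activates when its integrated gradient reaches a threshold comes from work on incremental learning in diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023). Kunin et al. (2025) propose a general version for the square loss, with thresholds of the same form as our prices, and prove it for diagonal linear networks. Our setting has the cross-entropy loss and a growing number of coupled classes. The algorithm we obtain is the dual ascent of Bar-Yehuda & Even (1981), with dual variables raised simultaneously as in Goemans & Williamson (1995).

## 3 Problem Setup

We consider $k$ classes and let $k\to\infty$. The parameters $L\ge2$, $q\ge3$, $Z\ge1$, $\beta\in(0,1)$, $A>2$ and the mask distribution $\mu$ are fixed. The symbols $O$ and $\Omega$ hide constants depending on them, and $\tilde O,\tilde\Omega$ also hide powers of $\log k$.

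### 3.1 Data Distribution

Let $\mathcal V=\{v_{i,l}:i\in[k],\,l\in[L]\}$ be orthonormal vectors in $\mathbb R^d$.

**Definition 3.1 (Data Distribution).** Draw the label $y$ uniformly from $[k]$.

**(a)** The feature set $\mathcal V(X)$ contains the *semantic* features $v_{y,1},\dots,v_{y,L}$. Each other feature is included as a *noisy* feature, independently with probability $s/k$.

**(b)** Each $v\in\mathcal V(X)$ occupies one patch $z_vv$ of $X$, and all other patches are zero. Semantic coefficients lie in $[1,Z]$, and $a:=\mathbb E[z_{v_{i,l}}^q\mid y=i]$ does not depend on $(i,l)$. Noisy coefficients lie in $(0,\beta]$. Their joint law is otherwise arbitrary.

We set $z_v=0$ when $v$ is absent.

### 3.2 Supervised Learning with Data Augmentation

**Neural Network.** The outputs and class probabilities are
$$F_i(X)=\sum_{r\in[m]}\sum_p\phi(\langle w_{i,r},x_p\rangle),\qquad p_i(X)=\frac{e^{F_i(X)}}{\sum_je^{F_j(X)}}.$$
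Here $\phi$ is the smoothed ReLU, defined by $\phi(0)=0$ and $\phi'(x)=\min\{[x]^+/\varrho,1\}^{q-1}$.

**Semantic Feature Removal.** A removal augmentation is a distribution $\mu$ on nonempty subsets of $[L]$. A set $M$ with $\mu(M)>0$ is a *mask*. It lists the features that **survive**: applying it sets $z_{v_{y,l}}=0$ for $l\notin M$. A *hitting set* is a subset of $[L]$ that meets every mask.

**Feature Mixing.** In Li et al. (2025), mixing lowers the smallest semantic scale from $1$ to $1-C_2$ and raises the largest noisy scale from $0.4$ to $0.4+C_3$. We normalize the semantic scale and represent mixing by the ratio $\beta=(0.4+C_3)/(1-C_2)$. Their condition $C_2+C_3<0.6$ is exactly $\beta<1$.

**Supervised Learning.** Let $\hat{\mathbb E}$ average over $N$ i.i.d. training samples and over an independent mask $M\sim\mu$ applied to the sample. We run GD with step size $\eta$ on $\mathcal L=\hat{\mathbb E}[\ell]$, where $\ell=-\log p_y$.

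**Assumption 3.2.**

**(a)** The quantities $s\ge1$, $m\ge\log^2k$ and $1/\varrho$ are at most $\mathrm{polylog}(k)$, and $ms\varrho\log k\le1$. Also, $k^{2L+2}\le N\le\mathrm{poly}(k)$.

**(b)** The kernels are initialized independently from $\mathcal N(0,\sigma_0^2\mathbf I)$, where $\sigma_0^{q-2}=1/k$.

**(c)** We have $\eta\le k^{-A-3}$, and training lasts $T=\lfloor k^A/\eta\rfloor$ iterations.

## 4 Main Results

Sec. 4.1 identifies the learned features, Sec. 4.2 counts them, and Sec. 4.3 studies their interaction with mixing. We monitor
$$\Phi_{i,l}^{(t)}=\sum_r[\langle w_{i,r}^{(t)},v_{i,l}\rangle]^+,\qquad \Lambda_{i,l}^{(t)}=\max_r\langle w_{i,r}^{(t)},v_{i,l}\rangle,$$
and call $v_{i,l}$ *learned* at iteration $t$ if $\Phi^{(t)}_{i,l}\ge(\log k)/(2LZ)$.

### 4.1 Feature Selection by the Primal-Dual Algorithm

**Definition 4.1 (Primal-Dual Algorithm).** The input is a list of prices $c_1,\dots,c_L>0$. Start at time $\tau=0$ with $S=\emptyset$ and a bid $b_M=0$ for each mask. While $M\cap S=\emptyset$, the bid $b_M$ grows at speed $\mu(M)$. Feature $l$ is *bought*, that is, added to $S$, at the time $\tau_l$ when its payment
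$$\Pi_l(\tau)=\sum_{M\ni l}b_M(\tau)$$
reaches $c_l$. The algorithm stops when $S$ is a hitting set.

The constraints $\Pi_l\le c_l$ are those of the dual linear program for weighted hitting set. For class $i$, let $S_i$ and $\tau_{i,l}$ be the output and the purchase times for the prices
$$c_{i,l}=\frac{\varrho^{q-1}}{(q-2)\,a\,(\Lambda_{i,l}^{(0)})^{q-2}}.\tag{1}$$
We condition throughout on all $\Lambda^{(0)}_{i,l}$ being positive, an event of probability $1-o(1)$. The prices are then i.i.d. with a continuous law.

**Results.** Set $h=\lceil1/\beta\rceil$ and $T_1=\lceil k^2/\eta\rceil$. The following theorem is proved in Appendix B.

**Theorem 4.2.** *Suppose Assumption 3.2 holds. Suppose also that $A<h+1$, or that every inclusion-minimal hitting set has fewer than $h$ elements. With probability $1-o(1)$, all but $k^{1-\Omega(1)}$ classes $i$ satisfy the following.*

**(a) Learning Times:** *For each $l\in S_i$, the feature $v_{i,l}$ is first learned at iteration $(1\pm k^{-\Omega(1)})\,k\tau_{i,l}/\eta$, which is less than $T_1$.*

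**(b) Selected Features:** *For $l\notin S_i$ and all $t\le T$, we have $\Phi_{i,l}^{(t)}\le\sqrt{\sigma_0}$. For all $t\in[T_1,T]$, the learned features form a hitting set. In particular, they are exactly $S_i$ when $S_i$ is a minimal hitting set.*

**(c) Single-View Generalization:** *Let $t\le T$, and let $X$ consist of the single patch $v_{i,l}$. If $v_{i,l}$ is learned, then $F_i(X)\ge\max_{j\ne i}F_j(X)+\Omega(\log k)$. If $l\notin S_i$, then $p_i(X)=(1+o(1))/k$.*

Theorem 4.2 reduces the training of $k$ coupled classes to $k$ independent runs of a combinatorial algorithm. For $\beta=0.4$, it covers every mask distribution and every $A<4$.

The set $S_i$ depends on neither $\beta$ nor $a$, so mixing has no influence on the selection. Without removal, the only mask is $[L]$. The network then learns only the cheapest feature, for every $\beta<1$ and every polynomial training time.

### 4.2 The Number of Learned Features

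**Assumptions.** Each augmentation below is applied with a fixed probability $\pi\in(0,1]$. Otherwise the mask is $[L]$.

- *$R$-removal* deletes a uniformly random set of $R$ features, where $1\le R<L$.
- *Tile CutOut* deletes, and *tile cropping* keeps, one uniformly random tile of a partition of $[L]$ into $B\ge2$ tiles.
- *Sliding CutOut* deletes, and *sliding cropping* keeps, a uniformly placed square window of $\alpha L$ features. Here the features lie on a $\sqrt L\times\sqrt L$ torus.

**Results.** The proof of the next theorem is in Appendix C.

**Theorem 4.3.** *For the prices (1), the following holds.*

**(a) Random Removal:** *If no mask deletes more than $R$ features, then $|S_i|\le R+1$. Under $R$-removal, $S_i$ consists of the $R+1$ cheapest features and is a minimal hitting set.*

**(b) Tiles:** *Tile CutOut gives $|S_i|=2$, and tile cropping gives $|S_i|=B$. Both outputs are minimal hitting sets.*

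**(c) Sliding CutOut:** *If $\alpha<1/4$, then $\mathbb E|S_i|\le1+1/(1-4\alpha)$.*

**(d) Sliding Cropping:** *Every hitting set has at least $1/\alpha$ elements. There is an absolute constant $C$ such that, for each $\varepsilon\in(0,1)$, we have $|S_i|\le(2/(\alpha\varepsilon))^C$ with probability at least $1-\varepsilon-o(1)$.*

Consider the removal of one feature with $\beta=0.4$. By Theorems 4.2 and 4.3(a), it teaches exactly two features per class at every polynomial time after $T_1$. In our model, the conclusion that this augmentation teaches all features is therefore special to $L=2$.

The removed area does not determine the count. Deleting one sixteenth of the features at random teaches $L/16+1$ of them. Deleting a square of the same size teaches at most $7/3$ on average, because two distant features already survive every such square between them. None of the bounds depends on $\pi$.

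### 4.3 Combined Effects of Removal and Mixing

**Assumptions.** We consider $R$-removal with $L>R/(1-\beta)$. We also require the extreme scales to occur: given $y$ and $\mathcal V(X)$, with probability $\Omega(1)$ all semantic coefficients equal $1$ and all noisy coefficients equal $\beta$.

**Results.** The proof of the next theorem is in Appendix D.

**Theorem 4.4.** *Suppose these assumptions and Assumption 3.2 hold. Let $n$ be an integer with $R<n\le R/(1-\beta)$, and let $A>\lceil(n-R)/\beta\rceil+1$. With probability $1-o(1)$, all but $k^{1-\Omega(1)}$ classes have at least $n+1$ features with $\Phi_{i,l}^{(T)}\ge\Omega(\log k)$.*

Theorems 4.2 and 4.4 give a dichotomy.

- If $\beta(R+1)<1$, exactly $R+1$ features are learned for every $A>2$.
- If $\beta(R+1)\ge1$, exactly $R+1$ are learned for $A<h+1$, while at least $R+2$ reach scale $\Omega(\log k)$ for $A>h+1$.

Thus the exponent $h+1$ in Theorem 4.2 is sharp.

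Moreover, sufficiently long polynomial training produces more than $R/(1-\beta)$ features. For example, let $L\ge11$. Mixing with $\beta=0.9$ alone teaches one feature, and removing one feature alone teaches two. Together they teach at least eleven.

**Discussion.** Our analysis differs from earlier multi-view analyses of augmentation in two ways. (a) It identifies the features that remain unlearned, for arbitrary masks. (b) It controls the interference between classes that are at different stages of learning. Both rest on one potential function (Claim A.4), which shows that a sample contributes little gradient once its mask has been hit.

## 5 Conclusion

We showed that a network trained with feature removal builds a hitting set for the masks by the primal-dual algorithm. The geometry of the masks determines how many features it selects, and mixing determines how long the selection lasts.

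**Limitations and Future Work.** (a) Our data contain noisy features, but not the additive patch noise or rare single-view training samples of Li et al. (2025). Each feature occupies one patch, and removal is complete, which is the endpoint $C_1=0$ of their assumption. Partial removal remains open. (b) The sample size is a large polynomial, and hidden constants depend on $\mu$. For instance, the last purchase under $R$-removal is funded by one mask of probability $\pi/\binom LR$. (c) We have not tested the predictions on real images.

## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*, 2023.

Bar-Yehuda, R. and Even, S. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.

Berthier, R. Incremental learning in diagonal linear networks. *JMLR*, 2023.

Chidambaram, M., Wang, X., Wu, C., and Ge, R. Provably learning diverse features in multi-view data with Midpoint Mixup. *ICML*, 2023.

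DeVries, T. and Taylor, G. W. Improved regularization of convolutional neural networks with Cutout. arXiv:1708.04552, 2017.

Goemans, M. X. and Williamson, D. P. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

Kunin, D., Marchetti, G. L., Chen, F., Karkada, D., Simon, J. B., DeWeese, M. R., Ganguli, S., and Miolane, N. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

Li, J., Pan, J., Toh, K.-C., and Zhou, P. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.

Oh, J. and Yun, C. Provable benefit of Cutout and CutMix for feature learning. *NeurIPS*, 2024.

Pesme, S. and Flammarion, N. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

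Shen, R., Bubeck, S., and Gunasekar, S. Data augmentation as feature manipulation. *ICML*, 2022.

Zou, D., Cao, Y., Li, Y., and Gu, Q. The benefits of Mixup for feature learning. *ICML*, 2023.

---

## Appendix A. Gradient Calculations and Function Approximation

We extend the notation to $\Phi_{i,v}$ and $\Lambda_{i,v}$ for every $v\in\mathcal V$. The pair $(i,v)$ is *foreign* if $v$ does not belong to class $i$. *Frequency* means probability under $\hat{\mathbb E}$. We often use $1-p_y\le\ell$.

**Claim A.1 (initialization and sampling).** *With probability $1-o(1)$, the following holds.*

*(a) We have $\sigma_0\le\Lambda^{(0)}_{i,v}\le\sigma_0\log k$ for all $i,v$. Every training sample has $O(s\log k)$ features.*

*(b) For all $i,l$ and every mask $M_0\ni l$,*
$$\hat{\mathbb E}[\mathbb I_{y=i}\mathbb I_{M=M_0}z_{v_{i,l}}^q]=(1\pm O(1/k))\,a\mu(M_0)/k.$$

*(c) For foreign $(i,v)$, the event $\{y=i,\ v\in\mathcal V(X)\}$ has frequency at most $2s/k^2$. Any $j$ given features of one class are all noisy with frequency at most $2(s/k)^j$.*

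*Proof.* Part (a) follows from Gaussian and binomial tail bounds, using $m\ge\log^2k$ and $N\le\mathrm{poly}(k)$. By Hoeffding's inequality and a union bound, any fixed family of $e^{O(k)}$ bounded statistics has, with probability $1-o(1)$, all sample means within
$$O(\sqrt{k/N})=O(k^{-L-1/2})\tag{2}$$
of their expectations. This gives (b) and (c). ∎

We work on this event and take $k$ sufficiently large.

**Gradient Calculation.** Each correlation $u=\langle w_{i,r},v\rangle$ is updated by
$$u\mapsto u+\eta\,\hat{\mathbb E}[(\mathbb I_{y=i}-p_i)\,z_v\phi'(z_vu)].\tag{3}$$
With $p_i$ held at its current values, this map is the same for every $r$. It fixes each $u\le0$, and it is strictly increasing because $\phi'$ is $O(1/\varrho)$-Lipschitz. Hence $\Lambda_{i,v}$ stays positive and also obeys (3).

For $u>0$, put $g(z,u)=z\phi'(zu)/\phi'(u)$. For $z\in[0,Z]$, the formula for $\phi'$ gives
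$$0\le g\le Z^q,\qquad g\ge1\ \text{ if }z\ge1,\qquad g\le z\ \text{ if }z\le1,\qquad g=z^q\ \text{ if }u\le\varrho/Z.\tag{4}$$
Define the *remaining price*
$$\Psi_{i,v}=\int_{\Lambda_{i,v}}^{\varrho/Z}\frac{dx}{\phi'(x)},$$
and write $\Psi_{i,l}$ when $v=v_{i,l}$. It is positive exactly when $\Lambda_{i,v}<\varrho/Z$, and in that case
$$\Psi_{i,v}=\frac{\varrho^{q-1}}{q-2}\Big(\Lambda_{i,v}^{2-q}-(\varrho/Z)^{2-q}\Big).\tag{5}$$
Thus $\Psi_{i,l}^{(0)}=ac_{i,l}-O(1)$, and $\tilde\Omega(k)\le\Psi^{(0)}_{i,v}\le o(k)$ for all pairs. We always have $\Psi_{i,v}\ge-Z^{q-1}\Lambda_{i,v}$.

**Claim A.2 (price update).** *At every iteration,*
$$\Psi_{i,v}^{(t)}-\Psi_{i,v}^{(t+1)}=\eta\,\hat{\mathbb E}\big[(\mathbb I_{y=i}-p_i)\,g(z_v,\Lambda_{i,v}^{(t)})\big]\pm\tilde O(\eta^2).$$

*Proof.* Since $\phi'(u)\le u/\varrho$, one step changes $\Lambda_{i,v}$ by a factor $1\pm O(\eta/\varrho)$. Over that interval, $\phi'$ also varies by a factor $1\pm O(\eta/\varrho)$. Divide the increment in (3) by $\phi'(\Lambda_{i,v})$. ∎

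Over $T$ steps the errors total $\tilde O(k^{-3})$ per pair, and we absorb them without further comment.

**Function Approximation.** We have $[x]^+-\varrho\le\phi(x)\le[x]^+$ and $ms\varrho\log k\le1$. Hence every augmented training sample satisfies
$$F_i=\sum_{v:\,\Lambda_{i,v}>\varrho}z_v\Phi_{i,v}\pm O(1)=\sum_vz_v\Phi_{i,v}\pm O(1),\qquad p_i\le e^{F_i}/k.\tag{6}$$
The last bound holds because all outputs are nonnegative.

**Claim A.3 (negative gradients).** *If $\Lambda_{i,v}\le\varrho$ for every $v$ foreign to $i$, then*
$$\hat{\mathbb E}[\mathbb I_{y\ne i}\,\mathbb I_{v_{i,l}\in\mathcal V(X)}\,p_i]\le\tilde O(e^{\beta\Phi_{i,l}}/k^2).$$

*Proof.* Samples with two noisy features of class $i$ have frequency $\tilde O(k^{-2})$. The other contributing samples have frequency $\tilde O(1/k)$, and on them (6) gives $p_i\le O(e^{\beta\Phi_{i,l}}/k)$. ∎

**Potential Function.** Given sets $H_i\subseteq[L]$ and a weight $1\le\lambda\le O(\log k)$, define
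$$Q=\frac12\sum_{i,r,v}\big([\langle w_{i,r},v\rangle-\varrho]^+\big)^2,\qquad V=Q+\lambda\sum_i\sum_{l\in H_i}\Psi_{i,l}.$$
Since $\frac14([u-\varrho]^+)^2-\lambda Z^{q-1}u\ge-O(\lambda^2)$, we have
$$V\ge Q/2-\tilde O(k).\tag{7}$$
For an augmented sample, put
$$G_j=\sum_{r,v}[\langle w_{j,r},v\rangle-\varrho]^+\,z_v\phi'(z_v\langle w_{j,r},v\rangle),\qquad K_j=\sum_{l\in H_j}g(z_{v_{j,l}},\Lambda_{j,l}).$$
For $j\ne y$, let $n_j$ count the $l\in H_j$ with $v_{j,l}\in\mathcal V(X)$. By (4),
$$K_y\ge|M\cap H_y|,\qquad K_j\le\beta n_j\quad(j\ne y).\tag{8}$$

**Claim A.4 (potential decrease).** *For fixed sets $H_i$, we have $V^{(t+1)}-V^{(t)}\le\eta\hat{\mathbb E}[D]+\tilde O(\eta^2k^2)$, where*
$$D=\sum_{j\ne y}p_j\big[(G_y-\lambda K_y)-(G_j-\lambda K_j)\big].$$
*Moreover, $G_j=F_j\pm O(1)$, and*
$$D+\ell\le\log\Big(1+O(1)\sum_{j\ne y}e^{-\lambda(K_y-K_j)}\Big)\le O(\log k).\tag{9}$$

*Proof.* The function $Q$ is $1$-smooth. By (3) and Claim A.2, the first-order change of $V$ is
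$$\eta\,\hat{\mathbb E}\sum_j(\mathbb I_{y=j}-p_j)(G_j-\lambda K_j)=\eta\hat{\mathbb E}[D].$$
The $\tilde O(k^2)$ coordinates each contribute an error $\tilde O(\eta^2)$.

Next, compare a term $[u-\varrho]^+z\phi'(zu)$ of $G_j$ with $\phi(zu)$. If $zu\ge\varrho$, both equal $zu\pm O(\varrho)$. Otherwise both lie in $[0,\varrho]$. There are $O(ms\log k)$ nonzero terms, so $G_j=F_j\pm O(1)$.

Finally, we use the usual comparator argument of convex optimization. Put $x_j=F_y-F_j$ and $x'_j=\lambda(K_y-K_j)-C$ for a sufficiently large constant $C$. The function $f(x)=\log(1+\sum_{j\ne y}e^{-x_j})$ is convex, with $f(x)=\ell$ and $\partial_jf(x)=-p_j$. Therefore
$$D\le\sum_{j\ne y}p_j(x_j-x_j')\le f(x')-\ell.$$
The last bound in (9) follows from $K_y-K_j\ge-L$. ∎

The errors $\tilde O(\eta^2k^2)$ sum to $o(1)$ over $T$ steps.

## Appendix B. Proof for Feature Selection

### B.1 Useful Claims

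Feature $l$ of class $i$ *switches on* at the first iteration with $\Psi_{i,l}\le0$. Let $\hat S_i^{(t)}$ be the set of features that have switched on by iteration $t$. An augmented sample is *covered* at iteration $t$ if $M\cap\hat S_y^{(t)}\ne\emptyset$.

By Claims A.1(c) and A.2, the remaining price of a foreign pair falls by at most $O(s)$ up to iteration $T_1$. Hence
$$\Lambda^{(t)}_{i,v}\le\varrho\quad\text{for all foreign }(i,v)\text{ and all }t\le T_1.\tag{10}$$

Put $\kappa=(1-\beta)/(1+\beta)$. Let $\delta=h+1-A$ if this is positive, and $\delta=1$ otherwise. Set $\gamma=\min\{\kappa,\delta\}/4$ and $\Delta=k^{1-\gamma}$, and define
$$\mathcal E_i=\sum_{t<T_1}\eta\,\hat{\mathbb E}[\mathbb I_{y=i}\,\mathbb I_{\rm covered}\,\ell^{(t)}].$$

**Claim B.1 (covered error).** *We have $\sum_i\mathcal E_i+Q^{(T_1)}\le\tilde O(k^{2-\kappa})$.*

*Proof.* Apply Claim A.4 with $H_i=\hat S_i^{(t)}$ and $\lambda=2\log k/(1+\beta)$. Then $V^{(0)}=0$. Enlarging $H_i$ at a switch-on does not increase $V$, since the new term is nonpositive. There are three kinds of samples.

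- Some $n_j\ge2$. These samples have frequency $\tilde O(1/k)$, and $D+\ell\le O(\log k)$.
- All $n_j\le1$ and the sample is covered. At most $O(s\log k)$ of the $n_j$ are nonzero, so (8) and (9) give
$$D+\ell\le O(ke^{-\lambda})+\tilde O(e^{-(1-\beta)\lambda})=\tilde O(k^{-\kappa}).$$
- All $n_j\le1$ and the sample is uncovered. Then $G_y=K_y=0$, using (10), so $D=\sum_{j\ne y}p_j(\lambda K_j-G_j)$. Terms with $n_j=0$ are nonpositive. Each of the $O(s\log k)$ other terms is at most
$$\frac{e^{F_j}}k\,[\beta\lambda+O(1)-F_j]^+\le O(e^{\beta\lambda}/k)=O(k^{-\kappa}).$$

Thus $\hat{\mathbb E}[D]\le-\hat{\mathbb E}[\mathbb I_{\rm covered}\,\ell]+\tilde O(k^{-\kappa})$. Sum over $t<T_1$ and apply (7). ∎

We now fix a class $i$ and measure time by $\tau=\eta t/k$. Let $\hat\tau_l\in(0,\infty]$ be the switch-on time of feature $l$, and define
$$\hat\Pi_l(\tau)=\sum_{M\ni l}\mu(M)\min\Big\{\tau,\ \min_{l'\in M}\hat\tau_{l'}\Big\}.$$
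The payment $\Pi_l$ is the same expression with purchase times in place of switch-on times. Let $\mu_*$ be the smallest mask probability. The algorithm stops by time $\max_lc_{i,l}/\mu_*=o(k)$.

**Claim B.2 (payments).** *Let $t\le T_1$ and $\tau=\eta t/k\le\hat\tau_l$. Then*
$$-Z^q\mathcal E_i-\tilde O(1)\ \le\ \Psi_{i,l}^{(t)}-a\big(c_{i,l}-\hat\Pi_l(\tau)\big)\ \le\ \tilde O(1).\tag{11}$$
*For every class, $\hat S_i^{(t)}$ is a hitting set once $t\ge T_1/2$, and $\Psi_{i,l}^{(T_1)}\le\tilde O(1)$ for all $l\in\hat S_i^{(T_1)}$.*

*Proof.* Sum Claim A.2 over the iterations before $t$. During them, $g=z^q$ and $\Phi_{i,l}\le m\varrho\le1$.

Uncovered samples of class $i$ have $p_i=O(1/k)$, by (6) and (10). By Claim A.1(b), they contribute $(1\pm O(1/k))a\hat\Pi_l(\tau)=a\hat\Pi_l(\tau)\pm O(1)$. Covered samples of class $i$ contribute between $0$ and $Z^q\mathcal E_i$. Samples of other classes contribute between $-\tilde O(1)$ and $0$, by Claim A.3. This proves (11).

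In this range of $t$ we have $\Psi_{i,l}^{(t)}\ge-1$, so $\hat\Pi_l(\tau)\le c_{i,l}+\tilde O(1)=o(k)$. A mask not yet hit at time $k/2$ would give each of its members a payment of at least $\mu_*k/2$, which is impossible.

Finally, after a switch-on, $\Psi_{i,l}$ can become positive again only through a step of size $o(1)$. While it is positive, $\Phi_{i,l}\le1$, and Claim A.3 bounds its total increase up to $T_1$ by $\tilde O(1)$. ∎

Call the prices *separated* if features are bought one at a time and, at each purchase, every feature still unbought has $c_{i,l}-\Pi_l\ge\Delta$.

**Claim B.3 (tracking the algorithm).**

*(a) The prices of a class are separated with probability $1-\tilde O(k^{-\gamma})$.*

*(b) Suppose they are separated and $\mathcal E_i\le k^{1-2\gamma}$. Then $\hat S_i^{(T_1)}=S_i$, and $|\hat\tau_l-\tau_{i,l}|=O(k^{1-2\gamma})$ for $l\in S_i$. For $l\notin S_i$ and $t\le T_1$, we have $\Psi^{(t)}_{i,l}\ge\Delta/2$.*

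*Proof.* We drop the index $i$ from prices and times.

(a) Each price equals $\tilde\Omega(k)$ times $\zeta^{2-q}$, with a deterministic prefactor, where $\zeta$ is the maximum of $m$ standard Gaussians. The density of $\zeta$ at $x$ is $O(me^{-x^2/2})$. By a change of variables, the price has density $\tilde O(1/k)$.

Fix a possible initial sequence of purchases $l_1,\dots,l_j$ and a further feature $l$. If this sequence occurs, its purchase times solve a nonsingular triangular linear system with right-hand side $c_{l_1},\dots,c_{l_j}$. So $\Pi_l(\tau_{l_j})$ is a fixed linear function of those prices. The independent price $c_l$ lies within $\Delta$ of it with probability $\tilde O(\Delta/k)$. A union bound over the $O(1)$ choices proves (a).

(b) By (11), there is $\varepsilon=O(k^{1-2\gamma})$ such that, at iterations up to $T_1$,
$$\hat\Pi_l(\tau)\le c_l+\varepsilon\ \text{ if }\tau\le\hat\tau_l,\qquad \hat\Pi_l(\tau)\ge c_l-\varepsilon\ \text{ if }\tau=\hat\tau_l.\tag{12}$$
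Let $l_1,\dots,l_n$ be the purchases. Set $e_0=0$ and $e_j=(\varepsilon+e_{j-1})/\mu_*$, so that $e_j=O(\varepsilon)=o(\Delta)$. Assume inductively that $l_1,\dots,l_{j-1}$ are the first features to switch on, with time errors at most $e_{j-1}$. Let $\tau'$ be the next switch-on time or $\eta T_1/k$, whichever is smaller.

Let $\Pi^j_l$ be the payment obtained if only the first $j-1$ purchases are ever made. It is nondecreasing and $1$-Lipschitz, and
$$|\hat\Pi_l(\tau')-\Pi_l^j(\tau')|\le e_{j-1}.$$

Suppose $j\le n$. Some mask contains $l_j$ and no earlier purchase. Hence $\Pi^j_{l_j}$ has slope at least $\mu_*$ everywhere, and it equals $c_{l_j}$ at time $\tau_{l_j}$. The first inequality in (12) gives $\tau'\le\tau_{l_j}+e_j=o(k)$, so some feature does switch on at $\tau'$. Every remaining feature $l\ne l_j$ satisfies
$$\hat\Pi_l(\tau')\le c_l-\Delta+e_j+e_{j-1}<c_l-\varepsilon.$$
Thus only $l_j$ switches on. The second inequality in (12) gives $\tau'\ge\tau_{l_j}-e_j$, which completes the induction step.

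For $j=n+1$, every $l\notin S_i$ has $\hat\Pi_l(\tau')\le c_l-\Delta+e_n$. So no further feature switches on by $T_1$. Since $a\ge1$, (11) gives $\Psi_{i,l}^{(t)}\ge\Delta/2$ for all $t\le T_1$. ∎

**Claim B.4 (feature growth).** *Suppose $\Lambda_{i,v}^{(t)}\le\varrho$ for every $v$ foreign to $i$ and all $t\le T$. Let $M$ be a mask, one of whose members switches on by $T_1$. Within $O(k\log k/\eta)$ further iterations, $\sum_{l\in M}\Phi_{i,l}$ exceeds $(\log k)/Z$. It then stays above $(\log k)/Z-1$ until $T$.*

*Proof.* Suppose the sum is at most $(\log k)/Z$. On samples with label $i$ and mask $M$, we have $F_i\le\log k+O(1)$ and $\sum_{j\ne i}e^{F_j}\ge k-1$. Hence $1-p_i=\Omega(1)$. These samples have frequency $\Omega(1/k)$. By (3), (4) and Claim A.3, each positive correlation $u=\langle w_{i,r},v_{i,l}\rangle$ with $l\in M$ increases by at least
$$\eta\,\phi'(u)\big(\Omega(1/k)-\tilde O(k^{\beta-2})\big)=\Omega(\eta/k)\,\phi'(u).$$
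For the feature that switched on, $\phi'(\Lambda_{i,l})\ge Z^{1-q}$ throughout this growth. This proves the first assertion. The sum cannot decrease while it is at most $(\log k)/Z$, and one step changes it by $o(1)$. This proves the second. ∎

**Claim B.5 (error till the end).** *We have $\sum_{T_1\le t<T}\eta\mathcal L^{(t)}\le\tilde O(k^{2-4\gamma})$.*

*Proof.* By Claim B.2, we may choose a minimal hitting set $H_i\subseteq\hat S_i^{(T_1)}$ for every class. Since $\beta(h-1)<1$, we may take
$$\lambda=\frac{(A+1)\log k}{1-\beta(h-1)}.$$
Claims B.1 and B.2 give $V^{(T_1)}\le\tilde O(k^{2-\kappa})$.

Every sample has $K_y\ge1$. If all $n_j\le h-1$, then (8) and (9) give $D+\ell\le O(k^{-A})$. The other samples have $D+\ell\le O(\log k)$ and frequency $\tilde O(k^{1-h})$. If $A<h+1$, their total contribution is $\tilde O(k^{A+1-h})=\tilde O(k^{2-\delta})$. Otherwise all $|H_j|<h$, and no such samples exist. Sum Claim A.4 over $t$ and apply (7). ∎

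### B.2 Proof of Theorem 4.2

Define
$$\mathcal E_i'=\sum_{T_1\le t<T}\eta\,\hat{\mathbb E}\big[\ell^{(t)}\,\mathbb I\{X\text{ contains a feature of class }i\}\big].$$
Each sample involves $\tilde O(1)$ classes, so Claims B.1 and B.5 give $\sum_i(\mathcal E_i+\mathcal E_i')\le\tilde O(k^{2-4\gamma})$. Call class $i$ *good* if its prices are separated and $\mathcal E_i+\mathcal E_i'\le k^{1-2\gamma}$. By Claim B.3(a) and Markov's inequality, with probability $1-o(1)$ all but $k^{1-\gamma/2}$ classes are good. Fix a good class $i$.

Consider the following pairs:

- the pairs $(i,v_{i,l})$ with $l\notin S_i$;
- the foreign pairs $(j,v)$ for which $j=i$ or $v$ belongs to class $i$.

Up to $T_1$, each has remaining price at least $\Delta/2$, by Claim B.3(b) and the argument for (10). After $T_1$, Claim A.2 bounds the decrease by $Z^q\mathcal E_i'+1=o(\Delta)$. By (5), each such pair has $\Lambda=O(\sigma_0^{1-\gamma})$, and therefore
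$$\Phi\le m\Lambda\le\sqrt{\sigma_0}\quad\text{for all }t\le T.\tag{13}$$
In particular, Claim B.4 applies to class $i$.

*Part (a).* A feature cannot be learned before it switches on, since then $\Phi_{i,l}\le m\varrho$. For the $j$-th purchase $l_j$, choose a mask that contains $l_j$ and no earlier purchase. Payments grow at speed at most $1$, so consecutive purchases are at least $\Delta$ apart. By Claim B.3(b), no other member of this mask has switched on by time $\hat\tau_{l_j}+O(\log k)$. Claim B.4 then shows that $l_j$ is learned by that time. The total time error is $O(k^{1-2\gamma})$, while $\tilde\Omega(k)\le c_{i,l_j}\le\tau_{i,l_j}\le o(k)$.

*Part (b).* The upper bound is (13). By Claims B.2 and B.4, for $t\in[T_1,T]$ every mask satisfies $\sum_{l\in M}\Phi^{(t)}_{i,l}\ge(\log k)/Z-1$. It therefore contains a learned feature.

*Part (c).* On the single patch $v=v_{i,l}$, we have $\Phi_{j,v}-m\varrho\le F_j\le\Phi_{j,v}$ for every $j$. Both assertions follow from (13). ∎

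## Appendix C. Proof for the Number of Features

We prove Theorem 4.3 and drop the index $i$. In each listed augmentation except the tile ones, every feature survives with the same probability. The first purchase is then the cheapest feature, and at that moment every feature has been paid $c_{\min}$. In all cases the first purchase hits the mask $[L]$.

**(a)** The last purchase is funded by a mask that deletes all $|S|-1$ earlier purchases. Hence $|S|-1\le R$. Under $R$-removal, all unbought features receive equal payments by symmetry, so they are bought in order of price. A set is a hitting set exactly when it has at least $R+1$ elements.

**(b)** Under tile CutOut, the first purchase hits every mask except the one that deletes its tile. The second purchase hits that mask. Under tile cropping, a tile receives no further payments once it contains a purchase. So exactly one feature is bought in each tile.

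**(c)** Call a feature *far* if no window contains both it and the first purchase. There are $n_f\ge(1-4\alpha)L$ far features. Let $f$ be the cheapest of them.

Every mask left unhit by the first purchase deletes that purchase, and therefore contains $f$. Hence $\Pi_l\le\Pi_f\le c_f$ for all $l$ at all times. So only features with price at most $c_f$ can be bought.

Given the first purchase, the other prices are in uniformly random order. Each of the other $L-n_f-1$ features that are not far is cheaper than $f$ with probability $1/(n_f+1)$. Therefore
$$\mathbb E|S|\le2+\frac{L-n_f-1}{n_f+1}=1+\frac L{n_f+1}\le1+\frac1{1-4\alpha}.$$

**(d)** Each feature lies in a fraction $\alpha$ of the windows, which proves the lower bound.

Let $\omega$ be the window side. A *block* is a square of side $\lceil\omega/2\rceil$ whose corner coordinates are multiples of $\lceil\omega/2\rceil$ in $\{0,\dots,\sqrt L-1\}$. There are at most $9/\alpha$ blocks, each with at least $\alpha L/4$ features. Every window contains a block. The windows through a given feature contain at most $25$ blocks in total, since a cyclic interval of length $2\omega-1$ contains at most five corner coordinates.

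Let $c^*$ be the maximum over blocks of the cheapest price in the block. All windows containing a given block pay its cheapest feature. After the first purchase, their bids therefore increase by at most $c^*-c_{\min}$ in total. So every purchased feature satisfies
$$c_l-c_{\min}\le25\,(c^*-c_{\min}).\tag{14}$$

We use the Gumbel limit for the maximum $\zeta$ of $m$ standard Gaussians (Leadbetter et al., 1983, Theorem 1.5.3). For some $\theta_m\sim\sqrt{2\log m}$, the variable $\sqrt{2\log m}\,(\zeta-\theta_m)$ converges in law to $-\log E$, where $E$ is standard exponential. Expand $\zeta^{2-q}$ around $\theta_m$. After a common increasing affine change, the prices converge in law to $(\log E_l)_{l\in[L]}$, with the $E_l$ independent.

Inequality (14) is invariant under that change, and the event that at least a given number of indices satisfy it is closed. By the portmanteau theorem, it suffices to count the indices with
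$$E_l\le E_{\min}(E^*/E_{\min})^{25},$$
where $E^*$ is the largest block minimum. With probability at least $1-2\varepsilon/3$,
$$LE_{\min}\ge\frac\varepsilon3\qquad\text{and}\qquad LE^*\le\frac4\alpha\log\frac{27}{\alpha\varepsilon}.$$
Each such index then has $E_l\le x/L$, for a deterministic $x\le(2/(\alpha\varepsilon))^{C'}$ with $C'$ absolute. The expected number of indices with $E_l\le x/L$ is at most $x$. By Markov's inequality, there are at most $3x/\varepsilon$ of them with probability at least $1-\varepsilon/3$. ∎

## Appendix D. Proof for Combined Removal and Mixing

### D.1 Key Claim

Let $\mathcal F_i$ be the set of features $v$ foreign to $i$ with $\Lambda_{i,v}^{(T)}>\varrho$.

**Claim D.1 (final loss).** *Under the assumptions of Theorem 4.4, $\mathcal L^{(T)}\le\tilde O(k^{2-A})$ and $\sum_i|\mathcal F_i|\le\tilde O(k)$.*

*Proof.* Apply Claim A.4 from iteration $0$ with $H_i=[L]$. By (8), $K_y-K_j\ge L-R-\beta L>0$. With $\lambda=(A+1)\log k/(L-R-\beta L)$, every sample has $D+\ell\le O(k^{-A})$. Since $V^{(0)}\le\tilde O(k^2)$, inequality (7) gives
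$$\sum_{t<T}\eta\mathcal L^{(t)}\le\tilde O(k^2).\tag{15}$$

On each sample, $F_j$ depends on its own block of $\tilde O(1)$ correlations, with bounded and $\tilde O(1)$-Lipschitz partial derivatives. As a function of the outputs, $\ell$ is $1$-smooth and its gradient has $\ell_1$-norm at most $2$. So $\mathcal L$ is $\tilde O(1)$-smooth, and GD never increases it. The first bound now follows from (15).

For $v\in\mathcal F_i$, the remaining price $\Psi_{i,v}$ has fallen by $\tilde\Omega(k)$. Claim A.2 gives
$$\sum_{t<T}\eta\,\hat{\mathbb E}[\mathbb I_{y=i}\,\mathbb I_{v\in\mathcal V(X)}\,\ell^{(t)}]\ge\tilde\Omega(k).$$
Each sample contributes to $\tilde O(1)$ pairs $(i,v)$, so (15) gives the second bound. ∎

### D.2 Proof of Theorem 4.4

Put $J=\lceil(n-R)/\beta\rceil$, so that $2\le J\le n<L$. Set $\delta=\min\{A-J-1,1\}$ and $\varepsilon=\delta/(4L)$. All weights below are taken at iteration $T$.

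Let $\mathcal B$ be the set of classes that have at most $n$ features with $\Phi_{i,l}\ge\varepsilon\log k$. Suppose for a contradiction that $|\mathcal B|\ge k^{1-\delta/8}$. Let $\bar\Phi_i$ be the mean of the $n$ largest values of $\Phi_{i,l}$. Order $\mathcal B$ by $\bar\Phi_i$ and split it into a lower and an upper half. By Claim D.1, all but $\tilde O(\sqrt k)$ classes have $|\mathcal F_i|\le\sqrt k$.

Fix such a class $i$ in the lower half. Consider the samples for which:

- $y=i$, and no feature of $\mathcal F_i$ is present;
- for some class $j$ in the upper half, its $J$ features with the largest $\Phi_{j,l}$ are all present;
- all semantic coefficients equal $1$ and all noisy coefficients equal $\beta$.

At most $\sqrt k$ classes own a feature of $\mathcal F_i$. Using only the remaining classes $j$, independence shows that this event has probability $\Omega(|\mathcal B|k^{-J-1})$, which is $\Omega(k^{-J-1/8})$. The event is specified by a label and two subsets of $\mathcal V$, so it belongs to a fixed family of $e^{O(k)}$ events. By (2), its frequency is also $\Omega(|\mathcal B|k^{-J-1})$.

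With constant probability, the mask deletes the $R$ features of class $i$ with the largest $\Phi_{i,l}$. In that case (6) gives
$$F_i\le(n-R)\bar\Phi_i+L\varepsilon\log k+O(1),$$
$$F_j\ge\beta J\bar\Phi_j-O(1)\ge(n-R)\bar\Phi_i-O(1).$$
Hence $\ell\ge\log(1+e^{F_j-F_i})\ge\Omega(k^{-\delta/4})$. Summing over the $\Omega(|\mathcal B|)$ choices of $i$, we obtain
$$\mathcal L^{(T)}\ge\Omega\big(|\mathcal B|^2k^{-J-1-\delta/4}\big)\ge\Omega\big(k^{1-J-\delta/2}\big).$$
Claim D.1 gives $\mathcal L^{(T)}\le\tilde O(k^{1-J-\delta})$, a contradiction for large $k$. Therefore $|\mathcal B|<k^{1-\delta/8}$. ∎
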